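# Differential inclusions give the distribution-free stability region of up to four interfering queues, but not five

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $K$ parallel queues whose service rates depend on the set of non-empty queues and cannot increase when this set grows. Their convexified drift defines a differential inclusion, and we ask whether its unstable solutions correspond to any arrival process. We fix the arrival rates and allow batches and correlations, both in time and between queues.

For stationary ergodic arrivals, $K$ linear programs define a load $\rho$. The system is stable for all such arrivals if $\rho<1$, and unstable for some if $\rho>1$. For arrivals that merely have long-run rates, the queues always grow sublinearly if and only if no solution of the inclusion leaves the origin. Away from $\rho=1$, the two criteria agree when $K\le4$, but they can differ when $K=5$. The second one holds whenever $\rho<1/2$, and for some fixed $K$ it is undecidable even when $\rho<1$. For slotted Aloha with any number of users, both criteria have the same explicit threshold, which is already sharp for i.i.d. batch arrivals.

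*Keywords:* Fluid limit, differential inclusion, stability, coupled queues, slotted Aloha, undecidability.

## 1. Introduction

Fluid models are attractive because they turn a few mean rates into a stability condition. Gast and Gaujal [11] give a general recipe for Markov chains with discontinuous drifts: convexify the drift, and check that all solutions of the resulting differential inclusion (DI) drain.

They also show where the recipe becomes ambiguous [11, §3.4]. Take three queues whose service rates depend on which queues are empty. While the third queue is long, the first two move among four busy/idle patterns. Flow balance leaves one degree of freedom in the frequencies of these patterns, and the DI accepts all of its values. Some values may drain the third queue while others fill it.

The purpose of this paper is to find out whether this freedom is real. *If the DI is unstable, is there an arrival process with the same rates that makes the queues unstable?*

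We answer this question for *interfering* queues, in which a busy queue can only slow down the others. Arrivals may come in batches and may be correlated between queues. The answer depends on whether they are stationary.

- For stationary ergodic arrivals, the worst case is described by $K$ linear programs, apart from the critical boundary (Theorem 1).
- For arrivals that only obey a law of large numbers, the worst case is described by the DI (Theorem 2).

Section 3 compares the two descriptions. They have the same threshold for up to four queues. We then give five queues that are stable under every stationary ergodic input with given rates, yet grow linearly under a deterministic input with the same rates. The DI never loses more than a factor two in load, but whether its solutions can leave the origin is undecidable. Section 4 solves both problems for slotted Aloha.

Exact stability conditions for interfering queues are known for Markovian arrivals, from Szpankowski [16] and Borst, Jonckheere and Leskelä [5]. They involve stationary laws of subsystems, which are rarely explicit. For Aloha there are also explicit bounds [12, 15] and an approximation for many users [4].

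Related phenomena are known in multiclass networks. Linear programs decide global fluid stability for two stations [1], while three stations behave differently [8]. A stable network may have an unstable fluid model [6], and a fluid instability can sometimes be realized by choosing the scheduling policy [10]. Stability of general constrained random walks is undecidable [9]. In the present paper the service mechanism is fixed and monotone, and only the input varies.

## 2. Stationary inputs, arbitrary inputs and the inclusion

### 2.1. The model and its inclusion

Let $[K]=\{1,\dots,K\}$, let $|x|$ be the $\ell^1$ norm, and let $S(x)=\{i:x_i>0\}$. The queue lengths $X(t)\in\mathbb N^K$ evolve in discrete time:
$$X(t+1)=X(t)-\sigma\big(t,S(X(t))\big)+A(t).$$
The service maps $\sigma(t,\cdot)$ take values in $\{0,1\}^K$. They are i.i.d. in $t$ and independent of the arrivals $A(t)\in\mathbb N^K$. Throughout the paper we assume that
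$$\sigma_i(t,S)=0\ \text{ if } i\notin S,\qquad \sigma_i(t,S)\ge\sigma_i(t,S')\ \text{ if } i\in S\subseteq S'. \tag{1}$$

We write $\psi(S)=\mathbb E\,\sigma(t,S)$ and assume $\psi_i(S)>0$ for $i\in S$. Any table of probabilities $\psi$ satisfying the analogue of (1) arises in this way: compare $\psi_i(S)$ with a uniform variable. The vector $\lambda$ of arrival rates has positive entries.

For a measure $\theta$ on the subsets of $[K]$, put $\bar\psi(\theta)=\sum_S\theta(S)\psi(S)$. We say that $\theta$ *charges* $S$ if $\theta(S)>0$. The construction of [11] gives the following DI on $\mathbb R_+^K$:
$$\dot x\in\big\{\lambda-\bar\psi(\theta):\ \theta \text{ is a probability charging only supersets of } S(x)\big\}. \tag{2}$$

The DI is *stable* if, for some $T$, every solution reaches $0$ by time $T|x(0)|$. By scaling, this is equivalent to the definition in [11]. It is *weakly stable* if the only solution starting at $0$ is identically zero. Stability implies weak stability. This and a few other basic facts are collected in Appendix A.

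### 2.2. The load

The *load* is $\rho=\max_j\rho_j$, where
$$\begin{aligned}\rho_j&=\max\Big\{\sum_S\theta(S):\ \theta\ge0 \text{ charges only sets containing } j,\ \ \bar\psi(\theta)\le\lambda\Big\}\\ &=\min\big\{\langle w,\lambda\rangle:\ w\ge0,\ \ \langle w,\psi(S)\rangle\ge1\text{ for all }S\ni j\big\}.\end{aligned}\tag{3}$$
The two programs are dual. The number $\rho_j$ measures how long queue $j$ can be kept busy with one unit of time's worth of arrivals. Each of the following conditions is equivalent to $\rho<1$.

**(L1)** No probability $\theta$ whose charged sets share a queue satisfies $\bar\psi(\theta)\le\lambda$.

**(L2)** For each $j$ there is $w^j\ge0$ with $\langle w^j,\lambda-\psi(S)\rangle<0$ for all $S\ni j$.

After a small perturbation, the vectors in (L2) can be taken positive.

Multiplying $\lambda$ and $\psi$ by the same constant changes neither $\rho$ nor the stability properties of (2). In examples we therefore use rates larger than one.

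### 2.3. Main results

**Theorem 1.** *Assume (1).*

*(i) If $\rho<1$, then for every stationary ergodic arrival process of mean $\lambda$ there is a finite stationary process $Z$ such that, from every initial state, almost surely $X(t)\le Z(t)$ for all large $t$. In particular, $X$ is tight.*

*(ii) If $\rho>1$, there is a stationary ergodic arrival process of mean $\lambda$ for which $\liminf_t|X(t)|/t>0$ almost surely.*

*Proof.* See Appendix B.1. □

We make no claim about stationary inputs when $\rho=1$. If the arrivals are i.i.d. and the chain $X$ is irreducible, part (i) gives positive recurrence.

**Theorem 2.** *Assume (1). The following are equivalent.*

*(a) For every deterministic arrival sequence with $t^{-1}\sum_{s<t}A(s)\to\lambda$, we have $X(t)/t\to0$ almost surely.*

*(b) The DI (2) is weakly stable.*

*If (b) fails, there is a sequence with $\sum_{s<t}A(s)=\lambda t+O(t^{4/5})$ for which $\limsup_t|X(t)|/t>0$ almost surely.*

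*Proof.* See Appendix B.2. □

The implication (b)⇒(a) is the usual fluid argument [7, 11]. The converse shows that a solution leaving the origin always reflects a real instability. The arrivals that cause it do not observe the queues, and they are exactly linear on the fluid scale.

## 3. Application 1: When is the inclusion exact for stationary inputs?

### 3.1. Up to four queues, and a factor two in general

**Theorem 3.** *Assume (1).*

*(i) If the DI is stable, then $\rho<1$.*

*(ii) If $K\le4$ and $\rho<1$, then the DI is stable.*

*(iii) For every $K$, if $\rho<1/2$, then the DI is stable.*

The proof relies on the following completion lemma.

**Lemma 4.** *Let $B\subseteq[K]$. Let $\theta$ be a probability charging only sets that contain $j$, with $\bar\psi_i(\theta)\le\lambda_i$ for $i\in B$. Then there is a probability $\theta'$, charging only supersets of $\{j\}\cup B^c$, such that*
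$$\bar\psi_j(\theta')\le\bar\psi_j(\theta),\qquad \bar\psi_i(\theta')\le\lambda_i\quad(i\in B).$$
*Moreover, for each $i\in B$, either $\bar\psi_i(\theta')=\lambda_i$ or $i$ belongs to every set charged by $\theta'$.*

*Proof.* The probabilities satisfying the support condition and the displayed inequalities form a compact set. By (1), it contains the image of $\theta$ under $S\mapsto S\cup B^c$. Choose $\theta'$ in this set so as to maximize the mean size of $S$.

Suppose that $i\in B$, that $\bar\psi_i(\theta')<\lambda_i$, and that $\theta'$ charges some $S\not\ni i$. Moving a little mass from $S$ to $S\cup\{i\}$ raises only the $i$th coordinate of $\bar\psi$. This contradicts maximality. □

*Proof of Theorem 3.* (i) If $\rho\ge1$, apply Lemma 4 with $B=[K]$ to a probability violating (L1). Then $v=\lambda-\bar\psi(\theta')$ is non-negative, and every charged set contains $\{j\}\cup S(v)$. Hence $e_j+tv$ is a solution that never reaches $0$.

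(ii) By (L1), some queue $a$ has $\psi_a([K])>\lambda_a$. By (1), $x_a$ decreases at a rate bounded away from zero whenever it is positive. It reaches $0$ in time $O(|x(0)|)$ and stays there.

If $K\ge2$, let $\theta^0$ be the unique probability on the two sets $[K]$ and $[K]\setminus\{a\}$ with $\bar\psi_a(\theta^0)=\lambda_a$. By (L1), some $b\ne a$ has $\bar\psi_b(\theta^0)>\lambda_b$. Once $x_a$ has emptied, the measure $\theta$ in (2) satisfies $\bar\psi_a(\theta)=\lambda_a$. If $x_b>0$, Lemma 4 with $B=\{a\}$ and $j=b$ produces $\theta'=\theta^0$. Therefore
$$\dot x_b\le\lambda_b-\bar\psi_b(\theta^0)<0,$$
and $x_b$ also empties for good in time $O(|x(0)|)$.

At most two queues, say $j$ and $k$, remain. Take positive vectors in (L2). While $x_j>0$, the function $\langle w^j,x\rangle$ decreases at a rate bounded away from zero. At almost every time when $x_j=0<x_k$, only the $k$th coordinate of $\dot x$ is non-zero. The inequality for $w^k$ then bounds $\dot x_k$ above by a negative constant. In both cases $\langle w^j,x\rangle$ decreases at a uniform rate until $x=0$.

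(iii) Put $\alpha(t)=\max_ix_i(t)/\lambda_i$ and $\kappa=\rho/(1-\rho)<1$. Let $w$ be optimal in (3) for $j$. Then $\langle w,x(s)\rangle\le\rho\,\alpha(s)$, and $\langle w,\dot x\rangle\le\rho-1$ while $x_j>0$. So every $x_j$ vanishes at some time in $[s,s+\kappa\alpha(s)]$. Since $\dot x_j\le\lambda_j$,
$$\alpha\big(s+\kappa\alpha(s)\big)\le\kappa\,\alpha(s).$$
By iteration, $x$ reaches $0$ by time $\kappa\alpha(0)/(1-\kappa)$. □

Consider the three queues of [11, §3.4], with rates in the interfering order $a_i\ge a_{ij}\ge1$. (The reverse order, which is the one printed there, does not satisfy (1).) Theorems 1 and 3 show that the sufficient condition given by the DI is optimal: apart from its boundary, no larger set of rates is stable for all stationary ergodic inputs.

### 3.2. Five queues

**Theorem 5.** *For every $K\ge5$ there is a system satisfying (1), with $\rho<1$, whose DI is not weakly stable.*

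Such a system is tight under every stationary ergodic input of mean $\lambda$. Yet it has linear excursions under the deterministic input of Theorem 2.

*Proof.* Take $K=5$ and $\lambda=(7,7,7,1,1)$, and write $v(S)=\lambda-\psi(S)$. We first prescribe $\psi$ on seven sets. The last three columns use the vectors
$$w^1=(18,16,10,92,93),\quad w^2=(12,10,0,19,54),\quad w^3=(58,102,46,386,561).$$

| $S$ | $\psi(S)$ | $v(S)$ | $\langle w^1,v\rangle$ | $\langle w^2,v\rangle$ | $\langle w^3,v\rangle$ |
|---|---|---|---|---|---|
| 12345 | (6, 1, 1, 2, 2) | (1, 6, 6, −1, −1) | −11 | −1 | −1 |
| 1245 | (6, 1, 0, 2, 2) | (1, 6, 7, −1, −1) | −1 | −1 | |
| 1234 | (6, 12, 1, 2, 0) | (1, −5, 6, −1, 1) | −1 | −3 | −1 |
| 1235 | (6, 12, 1, 0, 2) | (1, −5, 6, 1, −1) | −3 | −73 | −351 |
| 123 | (9, 12, 14, 0, 0) | (−2, −5, −7, 1, 1) | −1 | −1 | −1 |
| 235 | (0, 12, 1, 0, 2) | (7, −5, 6, 1, −1) | | −1 | −3 |
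| 135 | (6, 0, 20, 0, 2) | (1, 7, −13, 1, −1) | −1 | | −1 |

The listed family is closed under unions, and the rates satisfy (1) within it. For a general $S$, let $D(S)$ be its largest listed subset, or $\emptyset$ if there is none. Set $\psi_i(S)=\psi_i(D(S))$ for $i\in D(S)$, and $\psi_i(S)=H$ for $i\in S\setminus D(S)$, where $H\ge20$. Since $D$ is monotone, (1) holds.

We check (L2). For $j=4,5$, take $w^j=e_j$. For $j\le3$, the table gives the required inequalities on the listed sets containing $j$. They persist if the zero in $w^2$ is replaced by a small positive number. Every other non-empty set has a queue served at rate $H$, so the remaining inequalities hold when $H$ is large. Hence $\rho<1$.

On the other hand,
$$\begin{aligned}v(1245)+v(123)&=(-1,1,0,0,0),\\ v(235)+v(1234)+8v(12345)+8v(123)&=(0,-2,4,0,0),\\ v(1235)+6v(1234)+5v(135)&=(12,0,-23,0,0).\end{aligned}$$
The sets in these three lines contain $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ respectively. Normalizing the coefficients gives a solution of (2) along the polygonal line
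$$23e_1\to23e_2\to46e_3\to24e_1 .$$
By fact (A3), the DI is not weakly stable. For $K>5$, add underloaded queues that do not interact with the others. □

### 3.3. Many queues

The condition $\rho<1$ can be tested in time polynomial in the size of the table $\psi$. Without stationarity, no test exists.

**Theorem 6.** *There is an integer $K$ for which the following problem is undecidable: given rational $\lambda$ and $\psi$ satisfying (1) and $\rho<1$, decide whether the equivalent conditions of Theorem 2 hold.*

*Proof.* See Appendix B.3. □

## 4. Application 2: Slotted Aloha

In slotted Aloha, each busy user $i$ transmits with probability $p_i\in(0,1)$ and succeeds if no one else transmits. This satisfies (1), and the rates have the form
$$\psi_i(S)=c_i/g(S)\qquad(i\in S), \tag{4}$$
with $c_i=p_i/(1-p_i)$ and $g(S)=\prod_{k\in S}(1-p_k)^{-1}$.

We treat any rates of the form (4) in which $g$ is positive, non-decreasing, and satisfies $g(S\cup S')+g(S\cap S')\ge g(S)+g(S')$ whenever $S\cap S'\ne\emptyset$. Put $r_i=\lambda_i/c_i$ and number the queues so that $r_1\ge\dots\ge r_K$. Let $\gamma_1=g(\{1\})$ and $\gamma_k=g([k])-g([k-1])$ for $k\ge2$.

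**Theorem 7.** *Under these assumptions and (1), for every $K$:*

*(i) $\rho=\sum_k\gamma_kr_k$;*

*(ii) the DI is stable if and only if $\rho<1$;*

*(iii) if $\rho>1$, there are i.i.d. arrival vectors of mean $\lambda$ for which $X$ is not tight.*

For Aloha, with users ranked by decreasing $\lambda_i(1-p_i)/p_i$, the condition reads
$$\frac{\lambda_1}{p_1}+\sum_{k=2}^K\frac{\lambda_k}{(1-p_1)\cdots(1-p_{k-1})}<1. \tag{5}$$
For $K=2$ this is the classical region [17]. The ranking appears in [15], and linear sufficient conditions of this form were obtained by Kompalli and Mazumdar [12]. The new points are that (5) suffices for every stationary ergodic input, and that its threshold cannot be improved, even for i.i.d. arrival vectors.

*Proof.* (i) Let $\hat g(m)=\int_0^{\max_i m_i}g(\{i:m_i>u\})\,du$ be the Lovász extension of $g$ [13]. It is non-decreasing, and $\hat g(r)=\sum_k\gamma_kr_k$.

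Let $\theta$ charge only sets containing $j$, and put $m_i=\bar\psi_i(\theta)/c_i=\sum_{S\ni i}\theta(S)/g(S)$. We claim that
$$\sum_S\theta(S)\le\hat g(m). \tag{6}$$
Order the queues by decreasing $m_i$, with $j$ first, and let $\gamma'_i$ be the increments of $g$ in this order. Supermodularity gives $g(S)\le\sum_{i\in S}\gamma'_i$ for $S\ni j$. Multiplying by $\theta(S)/g(S)$ and summing proves (6).

Hence $\rho\le\hat g(r)$. Equality is attained by $\theta([k])=g([k])(r_k-r_{k+1})$, where $r_{K+1}=0$.

(ii) Necessity is Theorem 3(i). Assume $\rho<1$, and take the measure $\theta$ of (2) at a time when $x\ne0$. All non-empty queues have the same value $m_i=\bar m$. At almost every such time, the empty queues have $m_i=r_i$.

Let $k$ be the non-empty queue of largest index. Then $m\le r+(\bar m-r_k)^+\mathbf 1$, so (6) gives
$$1\le\rho+(\bar m-r_k)^+g([K]).$$
Therefore $\dot x_k=c_k(r_k-\bar m)\le-c_k(1-\rho)/g([K])$. The queues empty for good in the order $K,K-1,\dots,1$, within time $O(|x(0)|)$.

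(iii) Decrease $\lambda$ slightly so that it is rational, $r_1>\dots>r_K$, and still $\rho>1$. Independent Poisson arrivals restore the mean afterwards, and by (A1) they only lengthen the queues. For the same reason we may start from $X(0)=0$.

Take $M$ large with $M\lambda\in\mathbb N^K$. Let $A(t)=M\lambda$ with probability $1/M$, and $A(t)=0$ otherwise. Fix $i<k$ and define
$$\Delta=\frac{X_k}{c_k}-\frac{X_i}{c_i},\qquad \varepsilon=M^{-2/3},\qquad \eta=e^{-\varepsilon M(r_i-r_k)},\qquad u(t)=\mathbb E\big[e^{\varepsilon\Delta(t)};\,X_k(t)>0\big].$$

If $X_k(t)>0$, service changes $\Delta$ by a bounded variable of non-positive mean. If $X_k(t)=0$, then $\Delta\le0$ after service, and only a batch can make $X_k(t+1)$ positive. So there is a constant $C$ such that, for large $M$,
$$u(t+1)\le e^{C\varepsilon^2}\Big(1-\frac{1-\eta}M\Big)u(t)+\frac\eta M\le\Big(1-\frac1{2M}\Big)u(t)+\frac\eta M .$$
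It follows that $\mathbb P(X_i(t)=0<X_k(t))\le u(t)\le2\eta$, which tends to $0$ as $M\to\infty$, uniformly in $t$.

With probability $1-o(1)$, the set $S(X(t))$ is therefore empty or of the form $[k]$. The linear form $L(x)=\sum_k\gamma_kx_k/c_k$ satisfies $L(\psi([k]))=1$ and $L(\lambda)=\rho$. For large $M$ we obtain $\mathbb E\,L(X(t))\ge(\rho-1)t/2$. Since $L(X(t))\le M\rho t$, the process is not tight. □

## 5. Conclusion and future work

For interfering queues, the convexified drift describes exactly the instabilities that remain possible when only the long-run arrival rates are known. Its solutions may change the correlation between queues as the backlog moves from one queue to another. A stationary input cannot exploit this, and the problem then reduces to linear programming. The difference first matters with five queues.

Two questions remain open. We do not know the best constant in Theorem 3(iii); Theorem 5 only shows that it is smaller than one. Outside the class of Section 4, we also do not know which rates are stable for all i.i.d. inputs.

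## Appendix A. Basic facts

**(A1)** The map $G_t(x)=x-\sigma(t,S(x))+A(t)$ is non-decreasing on $(\mathbb N\cup\{\infty\})^K$. Indeed, let $x\le x'$. If $x_i<x_i'$, use $\sigma_i\le1$. If $x_i=x'_i$, use (1). In particular, extra arrivals never shorten a queue.

**(A2)** Solutions of (2) are Lipschitz maps $[0,\infty)\to\mathbb R_+^K$. The measure $\theta$ can be chosen measurably in time, and $\dot x_i=0$ almost everywhere on $\{x_i=0\}$.

**(A3)** If $x$ is a solution, so is $t\mapsto ax(t/a)$ for $a>0$. Suppose a piece of solution goes from $y\ne0$ to $ay$, with $a>1$. Concatenating its copies scaled by $a^k$, $k\in\mathbb Z$, gives a non-zero solution starting at $0$.

**(A4)** A stable DI is weakly stable. Otherwise, consider an excursion of a solution away from $0$. Just after it starts, the norm is arbitrarily small, so the excursion must end arbitrarily soon, which is absurd.

## Appendix B. Proofs of Theorems 1, 2 and 6

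### Appendix B.1. Proof of Theorem 1

(i) We saturate all queues and release them one at a time, as in [5, 16]. Condition (L1) replaces the knowledge of the stationary laws.

We use the following theorem of Loynes [14]. If $(a(t),c(t))$ is non-negative, stationary and ergodic with $\mathbb Ea<\mathbb Ec$, then the recursion $Q(t+1)=(Q(t)-c(t))^++a(t)$ has a finite stationary solution that is a function of the past. Every other finite solution merges with it almost surely.

Extend time to $\mathbb Z$. The pair $(A,\sigma)$ is ergodic because $\sigma$ is i.i.d. and independent of $A$. For $J\subseteq[K]$, call a process $Z$ a *$J$-bound* if:

- $Z(t)$ is a fixed function of $(A(t-s),\sigma(t-s,\cdot))_{s\ge1}$, with $Z_i=\infty$ for $i\in J$ and $Z_i\in\mathbb N$ otherwise;
- $G_t(Z(t))\le Z(t+1)$ for all $t$;
- from every initial state, almost surely $X(t)\le Z(t)$ for all large $t$.

The process $Z\equiv\infty$ is a $[K]$-bound, and we need an $\emptyset$-bound. It suffices to remove one element from any non-empty $J$.

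Let $Z^0$ be a $J$-bound, and put $Z^{n+1}(t+1)=G_t(Z^n(t))$. By (A1), the $Z^n$ form a non-increasing sequence of $J$-bounds. For each $t$, the sequence $Z^n(t)$ is eventually constant. Its limit therefore satisfies $Z^\infty(t+1)=G_t(Z^\infty(t))$.

Let $\theta$ be the law of $S(Z^\infty(0))$. It charges only supersets of $J$. For $i\notin J$, the process $Z_i^\infty$ is finite and stationary with integrable increments, so these increments have mean zero. As $\sigma(0,\cdot)$ is independent of $Z^\infty(0)$, this says that $\bar\psi_i(\theta)=\lambda_i$. By (L1), some $j\in J$ has $\bar\psi_j(\theta)>\lambda_j$.

For some finite $n$, the sequence $c(t)=\sigma_j(t,S(Z^n(t)))$ thus has mean larger than $\lambda_j$. Let $Q$ be the Loynes solution for $(A_j,c)$. By (1), every $x\le Z^n(t)$ satisfies
$$G_t(x)_j\le(x_j-c(t))^++A_j(t).$$
Together with the merging property, this shows that $X_j(t)\le Q(t)$ for all large $t$. Together with (A1), it shows that replacing $Z^n_j$ by $Q$ preserves the second property of a bound. We have obtained a $(J\setminus\{j\})$-bound.

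(ii) If $\rho_j>1$, there are $\varepsilon>0$ and a rational probability $\theta$, charging only sets that contain $j$, with $\bar\psi(\theta)+2\varepsilon\mathbf 1\le\lambda$. Choose $M$ so that all $m_S=M\theta(S)$ are integers. Divide each period of $M$ slots into *runs* of $m_S$ slots, one for each charged set. Just before run $S$, send $\lceil m_S(\psi_i(S)+\varepsilon)\rceil$ customers to each $i\in S$.

Call the run *good* if $\sum_{t\in\text{run}}\sigma_i(t,S)\le m_S(\psi_i(S)+\varepsilon/2)$ for all $i\in S$. As long as all queues of $S$ are non-empty, their departures are at most $\sigma_i(t,S)$, by (1). Hence none of them empties during a good run.

Counting its batch, queue $j$ gains at least $m_S\varepsilon/2$ customers in a good run. It loses at most $m_S$ in any run. Runs are good independently, with probability tending to one as $M\to\infty$. For large $M$, the law of large numbers gives $\liminf X_j(t)/t>0$, and the mean arrival rate is at most $\lambda$.

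Finally, give the periodic sequence a uniform phase and add independent Poisson arrivals to reach the mean $\lambda$. The result is stationary and ergodic, and (A1) applies. □

### Appendix B.2. Proof of Theorem 2

*(b) implies (a).* Let $T_S(t)$ count the slots before $t$ in which $S(X)=S$. The martingale law of large numbers gives, almost surely,
$$X(t)=\lambda t-\sum_S\psi(S)T_S(t)+o(t).$$
Every sequence $n\to\infty$ has a subsequence along which each $T_S(n\,\cdot)/n$ converges locally uniformly to a Lipschitz function $\tau_S$. Then $X(n\,\cdot)/n$ converges to some $x$ with $x(0)=0$. If $x_i(s)>0$ and $i\notin S$, then $\tau_S$ is constant near $s$. So $x$ solves (2), and $x\equiv0$.

*The converse.* By scaling, there is a solution with $x(0)=0$ and $x_j(1)>0$ for some $j$. Let $\theta_s$ be its measure at time $s$. We build a *trial* of $n=32^k$ slots. Constants below do not depend on $k$.

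Cut the trial into blocks of $M=n^{4/5}$ slots. Cut each block into runs, one for each set $S$. The length of run $S$ is $n\int\theta_s(S)\,ds$, integrated over the rescaled block and rounded up or down so that the lengths sum to $M$. Let $\hat S(t)$ be the set assigned to slot $t$, and put $D(t)=\sum_{u<t}\psi(\hat S(u))$. Then
$$D(t)=\lambda t-n\,x(t/n)+O(M). \tag{7}$$

If $i\notin\hat S(t)$, then $x_i$ vanishes somewhere in the rescaled block containing $t$. So there is a constant $C$ such that $D_i(t)\le\lambda_it+CM$ for all $t$, and $D_i(t)\ge\lambda_it-CM$ whenever $i\notin\hat S(t)$. Define
$$a_i(t)=\min\Big(\{\lambda_it+CM\}\cup\{D_i(u):\ t\le u<n,\ i\notin\hat S(u)\}\Big).$$
This function is non-decreasing, and it satisfies $a_i\ge D_i$ and $|a_i(t)-\lambda_it|\le CM$. If $i\notin\hat S(t)$, then $a_i(t)=D_i(t)=D_i(t+1)$.

Send customers so that queue $i$ has received $\lceil a_i(t)\rceil$ of them in time for slot $t$. In addition, send $n^{3/5}+2$ customers to every queue just before each run. There are $O(n^{1/5})$ runs, so the cumulative arrivals are $\lambda t+O(n^{4/5})$.

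Call the trial *good* if, for every $i$, the sum of $\sigma_i(u,\hat S(u))-\psi_i(\hat S(u))$ over every interval of slots is at most $n^{3/5}$. By Hoeffding's inequality, this fails with probability at most $Kn^2\exp(-2n^{1/5})$. We claim that in a good trial, whatever the initial state,
$$X_i(t)\ge a_i(t)-D_i(t)+1\qquad\text{for all } i\in\hat S(t). \tag{8}$$

Suppose (8) holds before slot $t$. Then $\hat S(u)\subseteq S(X(u))$ for $u<t$. Let $i\in\hat S(t)$, and let $s$ be the smallest index such that $i\in\hat S(u)$ for all $u\in[s,t]$. For slots $s,\dots,t$, queue $i$ receives at least $a_i(t)-D_i(s)+n^{3/5}+1$ new customers. By (1), at most $D_i(t)-D_i(s)+n^{3/5}$ customers leave it during slots $s,\dots,t-1$. This proves (8).

For large $k$ we have $j\in\hat S(n-1)$, so $a_j(n-1)=\lambda_j(n-1)+CM$. Then (7) and (8) give $X_j(n-1)\ge n\,x_j(1)-O(M)$.

Run the trials $k=1,2,\dots$ consecutively. Their lengths grow geometrically, so the cumulative arrivals are $\lambda t+O(t^{4/5})$. By the Borel–Cantelli lemma, all but finitely many trials are good. Hence $\limsup X_j(t)/t>0$. □

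### Appendix B.3. Proof of Theorem 6

We use the undecidability of the threshold problem for probabilistic automata of fixed size [2]. For some fixed $n$ and $r$, the input consists of rational column-stochastic $n\times n$ matrices $P_1,\dots,P_r$, a rational probability vector $\pi$, a vector $f\in\{0,1\}^n$ and a rational $\tau\in[0,1]$. No algorithm decides whether some product $P$ of these matrices, possibly empty, has $\langle f,P\pi\rangle>\tau$.

Put $\phi=(f+\mathbf 1)/(1+\tau)\in[\frac12,2]^n$. The question becomes whether
$$\langle\phi,P\pi\rangle>1\quad\text{for some product }P\text{ of }P_1,\dots,P_r. \tag{9}$$
Following [3], we add the reset matrix $P_0=\pi\phi^{\mathsf T}$. All column sums of $P_0,\dots,P_r$ lie in $[\frac12,2]$.

**The system.** There are $d=n(r+3)$ *main* queues. They form a set $\mathcal M$, split into layers $U,V_0,\dots,V_r,W$ of $n$ queues each. Draw edges $U\to V_c$ carrying the matrix $P_c$, and edges $V_c\to W$ and $W\to U$ carrying the identity.

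A *move* $m$ consists of an edge $e=(L\to L')$, with matrix $P_e$, and an index $k\le n$. Let $E_m=L\cup L'$. Let $u_m\in\mathbb R^d$ equal $-e_k$ on $L$, the $k$th column of $P_e$ on $L'$, and zero elsewhere. Let $R$ be the number of moves.

Add $h$ *helper* queues, where $h>R$ is a power of two. Assign to each move its own non-constant row of the Sylvester–Hadamard matrix of order $h$. Let $T_m$ and $T_m'$ be the sets of helpers where this row equals $+1$ and $-1$. These $2R$ sets are distinct and have size $h/2$. The *marked* sets are
$$S_m=E_m\cup T_m,\qquad S'_m=\mathcal M\cup T'_m .$$
No marked set contains another.

All arrival rates are $1$, and a busy helper is served at rate $2$. On the marked sets, choose the rates of the main queues so that the main coordinates $v(S)$ of $\lambda-\psi(S)$ are
$$v(S_m)=\tfrac14u_m+\mathbf 1_{\mathcal M\setminus E_m},\qquad v(S'_m)=-\mathbf 1_{\mathcal M\setminus E_m}.$$
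The rates of busy main queues then lie in $[\frac12,2]$.

For any other $S$ and any main queue $i\in S$, let $\psi_i(S)$ be the minimum of $\psi_i(D)$ over the marked sets $D$ with $i\in D\subseteq S$. If there is no such set, let $\psi_i(S)=H$, where $H=32h\,(16d(R+1)+1)$. Condition (1) holds.

Equal weights on $S_m$ and $S'_m$ give the velocity $u_m/8$ on the main queues and zero on the helpers. This velocity is allowed in (2) whenever $S(x)\subseteq E_m$.

**Unmarked sets are costly.** Call a probability $\theta$ *balanced* if each helper is busy with probability $\frac12$ and every charged set meets $\mathcal M$. Let $\beta$ be the mass of the unmarked sets, and let $v(\theta)=\sum_S\theta(S)v(S)$. We claim that for balanced $\theta$ and $p\in[\frac1{32},16]^d$,
$$\langle p,v(\theta)\rangle\le\tfrac14\sum_m\theta(S_m)\langle p,u_m\rangle-\beta. \tag{10}$$

The $\pm1$ vector recording which helpers are busy has mean zero. Its inner product with the row of move $m$ gives $|\theta(S_m)-\theta(S'_m)|\le\beta$, by orthogonality.

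Let $\beta_-$ be the mass of the unmarked sets with at most $h/2$ helpers. The mean number of busy helpers is $h/2$, so $\beta-\beta_-\le\beta_-h/2$, and hence $\beta_-\ge\beta/h$. Each charged set of this kind has a main queue served at rate $H$. Indeed, either it contains no marked set, or it contains exactly one and exceeds it only by main queues.

The left side of (10) is therefore at most
$$\tfrac14\sum_m\theta(S_m)\langle p,u_m\rangle+16d(R+1)\beta-\frac{H\beta}{32h},$$
which proves (10). We will also use the following direct consequence of the bounds on the column sums.

(†) *Let $p\in[\frac18,4]^d$ and fix a layer $L$. Reset $p$ to $16$ on the predecessors of $L$ and to $\frac1{32}$ on its successors. Then $\langle p,u_m\rangle<0$ whenever $L\subseteq E_m$.*

**The load is below one.** Suppose not. Lemma 4 with $B=[K]$ gives a probability $\theta$ with $\bar\psi(\theta)\le\lambda$ whose charged sets share a queue $j$. No helper can be in every charged set, since its rate is $2$. So each helper is busy with probability $\frac12$, the queue $j$ is a main queue, and $\theta$ is balanced.

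Apply (†) to $p=\mathbf 1$ and the layer of $j$. Since $v(\theta)\ge0$, inequality (10) forces $\beta=0$ and $\theta(S_m)=0$ for all $m$. Then $\theta(S'_m)=0$ as well, which is impossible.

**If (9) holds, the DI is not weakly stable.** Start with the vector $\pi$ in layer $U$. Emptying the layers one after the other along $U\to V_c\to W\to U$ multiplies the content of $U$ by $P_c$. Apply the factors of $P$, and then $P_0$. The result is $\langle\phi,P\pi\rangle\,\pi$, and (A3) applies.

**If (9) fails, the DI is weakly stable.** Let $\mathcal L\subseteq[\frac12,2]^n$ be the closure of the set of vectors $P^{\mathsf T}\phi$, with $P$ as in (9). Put $N(y)=\max_{\ell\in\mathcal L}\langle\ell,y\rangle$. The set $\mathcal L$ is invariant under $P_c^{\mathsf T}$ for $c\ge1$, and $P_0^{\mathsf T}\ell=\langle\ell,\pi\rangle\phi\le\phi$. Hence, for every edge $e$ and all $y,z\ge0$,
$$N(P_ey)\le N(y),\qquad N(y+z)\ge N(y)+|z|/2 . \tag{11}$$

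For $e=(L\to L')$, define
$$\Phi_e(x)=N(P_ex_L+x_{L'})+\tfrac18\,|x_{\mathcal M\setminus(L\cup L')}|,\qquad \Phi=\max_e\Phi_e .$$
The function $\Phi$ is a maximum of linear forms with coefficients in $[\frac18,4]$.

Consider a solution starting at $0$. The helpers stay empty, so $\theta$ is balanced at almost every time when $x\ne0$. At almost every such time, $\frac d{dt}\Phi(x)=\langle p,v(\theta)\rangle$ for every linear form $p$ attaining the maximum. By (A2), this remains true if $p$ is changed outside $S(x)$.

A set $S_m$ can be charged only if $S(x)\subseteq E_m$. By (10), it suffices to choose $p$ with $\langle p,u_m\rangle\le0$ for these moves. If there are none, any maximizing form works. If $S(x)$ lies in a single layer, use (†).

The remaining case is that $S(x)$ meets exactly the two layers of an edge $e=(L\to L')$. By (11), every edge $e'$ not involving $L$ satisfies
$$\Phi_{e'}(x)\le N(x_{L'})+|x_L|/8\le\Phi_e(x).$$
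So the maximum is attained either at $e$, or at an edge involving $L$ but not $L'$. In the first case, $\langle p,u_m\rangle=0$ for the moves of $e$. In the second, $p\ge\frac14$ on $L$ and $p=\frac18$ on $L'$, so $\langle p,u_m\rangle\le-\frac14+\frac28=0$.

Thus $\Phi$ never increases, and the solution stays at $0$. The DI is weakly stable exactly when (9) fails. The system is computable from the automaton and $K=d+h$ is fixed, which completes the reduction. □
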